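\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}

\title{Every Score Vector Has a Center: A Short Proof of the\\
Tree-Metric Classification for the Structured SVM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fei and Luo proved that the structured support vector machine with argmax decoding is Fisher consistent for a weighted tree metric exactly when the tree is a path, and that no tree fails at a distribution of full support.
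In particular, the common-geodesic condition does not imply consistency.
We give a short proof of these results that uses no duality, couplings, or flows, and has no separate case for Bayes ties.
One normalization assigns to each score vector a point of the tree, its center.
For an optimal vector the center is a median, and every top-scoring output is at least as close to it as any output of positive probability.
This settles paths and full-support distributions together.
On a branching tree, a counterexample comes from lowering the scores of the outputs of probability zero.
We also recover the sharp thresholds of four and five outputs, obtain a sharp regret bound for paths, and show that paths and four-point rectangles are the only consistent finite metrics.
\end{abstract}

\section{Introduction}

Given a loss $L$ on a finite output set $\Y$, the structured support vector machine \citep{taskar,tsochantaridis} learns scores $v\in\R^{\Y}$ by minimizing the expectation of
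\begin{equation}
  S_M(v,y)=\max_{z\in\Y}\{L(y,z)+v_z\}-v_y,
  \label{eq:ssvm}
\end{equation}
and then predicts an output of highest score.
Fisher consistency asks that this prediction always minimize the expected value of $L$.

Nowak-Vila, Rudi, and Bach \citep[Theorem~2.1]{nowak} showed that a consistent symmetric loss on more than two outputs is a metric in which every triple has a common geodesic point, and they asked about the converse.
Fei and Luo \citep{feiluo} refuted the converse with a three-leaf star, which also corrected the claim of \citep[Theorem~2.2]{nowak} that argmax decoding is consistent for all trees.
Their main theorem classifies the positively weighted trees with vertex set $\Y$: consistency holds if and only if the tree is a path, while on every tree it holds at all distributions of full support \citep[Corollary~3.4 and Theorem~3.5]{feiluo}.

The work lies in the positive statements, which concern every minimizer of the surrogate risk.
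Fei and Luo pass to a transport dual and apply complementary slackness to four optimal couplings, according to whether they are treating a path or a general tree and whether the median is unique.
One of these couplings comes from the max-flow--min-cut theorem.
We replace all of this by a pointwise inequality, Lemma~\ref{lem:center}, which does not involve the distribution.

The paper contributes the following.
\begin{enumerate}[leftmargin=2.2em]
  \item We prove the classification and the full-support theorem from the definitions (Section~\ref{sec:trees}).
  Both positive statements are cases of one stronger result: argmax decoding is correct whenever each vertex of degree at least three has positive probability.
  The negative statement is proved without computing a minimizer.
  \item We recover the cardinality thresholds and the full-support counterexamples of \citep{feiluo}, again without linear programming (Sections~\ref{sec:small} and~\ref{sec:full}).
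  \item The same arguments classify all finite metrics, which answers the first open question of \citep{feiluo}, and give a sharp regret bound for paths (Section~\ref{sec:further}).
\end{enumerate}
The proof of the main theorem is complete at the end of Section~\ref{sec:trees}.

\paragraph{Related work.}
The only earlier proof of the classification that we know is that of \citep{feiluo}, from which we take the distributions used in Theorem~\ref{thm:branch} and both examples of Section~\ref{sec:full}.
The score vectors $-L(m,\cdot)$ and the identity $H_M=2H_L$ between the Bayes risks of a tree metric are due to \citep{nowak}; the identity is reproved along the way.
Our geometric ideas are classical in location theory.
Handler \citep{handler} finds the center of a tree as the midpoint of a longest path, Halfin \citep{halfin} allows additive vertex weights, and the majority rule for tree medians appears in Goldman \citep{goldman}.
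Half of Lemma~\ref{lem:center} is a form of the fact that a tree is its own tight span \citep{dress}.
What we add is the use of the scores as additive weights, and the observation that the resulting center controls both the surrogate loss and the argmax.

\section{Setting and an elementary upper bound}

Throughout, $L$ is a metric on the finite set $\Y$ and $q$ is a probability distribution on $\Y$.
The surrogate and target risks are
\[
  R_q(v)=\sum_y q_yS_M(v,y),
  \qquad
  \ell_q(x)=\sum_y q_yL(x,y),
\]
with minimum values $H_M(q)$ over $v\in\R^{\Y}$ and $H_L(q)$ over $x\in\Y$.
The first minimum is attained because $R_q$ is nonnegative and is a maximum of finitely many affine functions.
Minimizers of $R_q$ are called \emph{optimal}, and minimizers of $\ell_q$ in $\Y$ are called \emph{Bayes}.
The \emph{argmax property} holds at $q$ if, for every optimal $v$, every output in $\argmax v$ is Bayes.
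The metric is \emph{consistent} if this property holds at every $q$.

The \emph{common-geodesic condition} says that for any $y_1,y_2,y_3\in\Y$ some $z\in\Y$ satisfies $L(y_i,y_j)=L(y_i,z)+L(z,y_j)$ for all $i\ne j$.
It holds in a tree, with $z$ the vertex shared by the three connecting paths.

For $m\in\Y$, the triangle inequality shows that the scores $v_z=-L(m,z)$ satisfy $S_M(v,y)\le2L(m,y)$.
Taking $m$ to be Bayes gives
\begin{equation}
  H_M(q)\le2H_L(q).
  \label{eq:upper}
\end{equation}

\section{The classification of tree metrics}
\label{sec:trees}

In this section $L$ is the path-length metric of a tree $T$ with vertex set $\Y$ and positive edge lengths.
A \emph{branch vertex} is a vertex of degree at least three, so $T$ is a path exactly when it has none.

\subsection{The branching obstruction}

\begin{theorem}[Branching trees are inconsistent]
\label{thm:branch}
Let $q$ be uniform on three neighbors of a branch vertex $o$.
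Then some optimal score vector has no Bayes maximizer.
\end{theorem}

\begin{proof}
Take any optimal $v$, and lower the scores outside $\supp q$ until they are below all the scores on $\supp q$.
By \eqref{eq:ssvm}, this does not increase $S_M(v,y)$ for any $y\in\supp q$.
So the new vector is optimal, and its maximizers lie in $\supp q$.
But no $y\in\supp q$ is Bayes: the step from $o$ to $y$ goes toward one third of the mass and away from two thirds, so $\ell_q(y)=\ell_q(o)+L(o,y)/3$.
\end{proof}

\subsection{The center of a score vector}

Regard each edge as a line segment of the given length, so that $L(c,y)$ and $\ell_q(c)$ make sense for every point $c$ of $T$.
Since $\ell_q$ is affine along each edge, its minimum over all points of $T$ is still $H_L(q)$.

Adding a constant to all scores changes neither $S_M$ nor the argmax.
We may therefore assume that $v$ is \emph{normalized}, meaning that
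\begin{equation}
  \max_{a,b\in\Y}\{L(a,b)+v_a+v_b\}=0.
  \label{eq:normal}
\end{equation}
Here $a=b$ is allowed, so every score is at most zero.

\begin{lemma}[Center inequality]
\label{lem:center}
For every normalized $v$ there is a point $c$ of $T$, called a center of $v$, such that
\begin{equation}
  S_M(v,y)\ \ge\ L(c,y)-v_y\ \ge\ 2L(c,y)
  \qquad\text{for all }y\in\Y.
  \label{eq:center}
\end{equation}
\end{lemma}

\begin{proof}
Let $a,b$ attain the maximum in \eqref{eq:normal}.
The nonnegative numbers $-v_a$ and $-v_b$ sum to $L(a,b)$, so the path from $a$ to $b$ has a point $c$ with $L(c,a)=-v_a$ and $L(c,b)=-v_b$.
Given $y$, the paths from $y$ to $a$ and from $y$ to $b$ together cover the path from $a$ to $b$.
Hence one of them, say the first, passes through $c$, and
\[
  L(c,y)=L(y,a)+v_a.
\]
The right side is at most $S_M(v,y)+v_y$ by \eqref{eq:ssvm}, and at most $-v_y$ by \eqref{eq:normal}.
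\end{proof}

\subsection{Paths and full-support distributions}

\begin{theorem}[Mass at branch vertices suffices]
\label{thm:positive}
If $q$ gives positive mass to every branch vertex of $T$, then the argmax property holds at $q$.
\end{theorem}

\begin{proof}
Let $v$ be optimal and normalized, let $c$ be a center of $v$, and let $t\in\argmax v$.
Averaging \eqref{eq:center} and using \eqref{eq:upper} gives
\begin{equation}
  2H_L(q)\ \ge\ R_q(v)\ \ge\ 2\ell_q(c)\ \ge\ 2H_L(q).
  \label{eq:chain}
\end{equation}
So $c$ minimizes $\ell_q$ over $T$, and \eqref{eq:center} holds with equality on $\supp q$.
It follows that
\[
  \rho:=L(c,t)\ \le\ -v_t\ \le\ -v_y\ =\ L(c,y)
  \qquad\text{for all }y\in\supp q.
\]
If $\rho=0$, then $t=c$ is Bayes.
Otherwise the open ball of radius $\rho$ about $c$ contains no mass, and hence no branch vertex.
Thus all the mass is reached from $c$ either through $t$ or in one other direction.
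The mass $p$ in that other direction (zero if there is no such direction) is at most $1/2$, or a small step that way would decrease $\ell_q$.
Therefore
\[
  \ell_q(t)=\ell_q(c)+p\rho-(1-p)\rho\le\ell_q(c),
\]
and $t$ is Bayes.
\end{proof}

\begin{corollary}[The Fei--Luo classification]
\label{cor:main}
A positively weighted tree metric is consistent if and only if the tree is a path.
Every such metric has the argmax property at every full-support distribution.
The common-geodesic condition does not imply consistency, even with four outputs and whatever rule is used to break ties.
\end{corollary}

\begin{proof}
The hypothesis of Theorem~\ref{thm:positive} holds if $T$ is a path or if $q$ has full support.
Theorem~\ref{thm:branch} applies to every tree that is not a path, including the three-leaf star.
\end{proof}

\section{Lower bounds on the number of outputs}
\label{sec:small}

For metrics other than trees we use the \emph{pair bound}
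\begin{equation}
  S_M(v,x)+S_M(v,y)\ge2L(x,y),
  \label{eq:pair}
\end{equation}
obtained by choosing $z=y$ in the first maximum and $z=x$ in the second.

Call a triple \emph{degenerate} if its largest distance is the sum of the other two.
A \emph{rectangle} is the set $\{0,1\}^2$ with the metric $\alpha|x_1-y_1|+\beta|x_2-y_2|$, where $\alpha,\beta>0$.
The next lemma is classical \citep{menger,richmond}.
We include a proof, which begins as in the four-point case of \citep[Lemma~4.3]{feiluo}.

\begin{lemma}[Metrics with only degenerate triples]
\label{lem:degenerate}
A finite metric in which every triple is degenerate is a weighted path or a rectangle.
\end{lemma}

\begin{proof}
Let $a,b$ realize the diameter $D$, and put $h_x=L(a,x)$.
Degeneracy gives $L(b,x)=D-h_x$.
If $L(x,y)=|h_x-h_y|$ for all pairs, the metric is a path.
For any pair $x,y$ violating this equation, the triples $a,x,y$ and $b,x,y$ give $L(x,y)=h_x+h_y=2D-h_x-h_y$.
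Then $L(x,y)=h_x+h_y=D$, and $a,x,b,y$ form a rectangle.

A fifth point $w$ would have $0<h_w<D$ and $L(x,w)+L(w,y)=D$.
Both summands are less than $D$, so neither pair violates the equation, and we reach the contradiction
\[
  D=|h_x-h_w|+|h_y-h_w|=\max\{|h_x-h_y|,\ |D-2h_w|\}<D.
  \qedhere
\]
\end{proof}

The following result is stated for equal weights in \citep{nowak}, and proved for full-support distributions in \citep[Proposition~4.4]{feiluo}.

\begin{proposition}[Rectangles are consistent]
\label{prop:rectangle}
A rectangle has the argmax property at every distribution.
\end{proposition}

\begin{proof}
Name the two pairs of opposite corners $x,\bar x$ and $y,\bar y$ in such a way that $\lambda=q_x-q_{\bar x}$ and $\mu=q_y-q_{\bar y}$ satisfy $\lambda\ge\mu\ge0$.
Let $v$ be optimal and put $f_w=S_M(v,w)-2L(x,w)$.
Then
\[
  R_q(v)-2\ell_q(x)
  =q_{\bar x}(f_x+f_{\bar x})+q_{\bar y}(f_y+f_{\bar y})+\mu(f_x+f_y)+(\lambda-\mu)f_x.
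\]
Each of the four terms is nonnegative, by \eqref{eq:pair} and the identity $L(y,\bar y)=L(x,y)+L(x,\bar y)$.
By \eqref{eq:upper}, the left side is at most $2H_L(q)-2\ell_q(x)\le0$.
So $x$ is Bayes and all four terms vanish.

If $\lambda>\mu$, then $S_M(v,x)=0$, so $x$ is the only maximizer of $v$.
If $\lambda=\mu>0$, then $y$ is Bayes by symmetry, and \eqref{eq:pair} is tight for $x,y$.
Tightness gives $L(x,y)+v_y\ge L(x,\bar x)+v_{\bar x}$, so $v_y>v_{\bar x}$.
Likewise $v_x>v_{\bar y}$, and so $\argmax v\subseteq\{x,y\}$.
If $\lambda=\mu=0$, any corner can be named $x$, so all corners are Bayes.
\end{proof}

\begin{corollary}[Small output spaces]
\label{cor:small}
Suppose $L$ satisfies the common-geodesic condition.
If $|\Y|\le3$, then $L$ is consistent.
If $|\Y|=4$, the argmax property holds at every full-support distribution.
\end{corollary}

\begin{proof}
The common geodesic point of a nondegenerate triple is a fourth output, and the four points form a weighted star.
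By Lemma~\ref{lem:degenerate}, the metric is therefore a path if $|\Y|\le3$, and a path, a star, or a rectangle if $|\Y|=4$.
Apply Corollary~\ref{cor:main} and Proposition~\ref{prop:rectangle}.
\end{proof}

\section{Counterexamples of full support}
\label{sec:full}

For completeness we check the examples of \citep[Theorems~5.1 and~5.3]{feiluo}, with the pair bound in place of their dual certificates.

\begin{proposition}[Complete bipartite graphs and the cube]
\label{prop:examples}
The graph metrics of $K_{m,n}$, for $2\le m<n$, and of the cube $\{0,1\}^3$ satisfy the common-geodesic condition.
Each has a full-support distribution at which some optimal score vector has no Bayes maximizer.
\end{proposition}

\begin{proof}
In $K_{m,n}$, three distinct vertices in one part have any vertex of the other part as a common geodesic point.
If the three are split between the parts, the lone vertex serves.
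Let $q$ be uniform.
By \eqref{eq:pair}, every score vector has average loss at least $2$ on each part.
Scores $-1$ on the smaller part and $0$ on the larger give loss $2$ everywhere, so they are optimal.
A vertex in a part of size $s$ has target risk $(m+n+s-2)/(m+n)$, so no vertex of the larger part is Bayes.

In the cube, coordinatewise majority gives a common geodesic point.
Put mass $2/11$ on each of $000,101,110$ and $1/11$ on each other vertex.
Sum \eqref{eq:pair} over the four antipodal pairs and, with weight $1/2$, over the three pairs of heavy vertices.
This gives $11R_q(v)\ge24+6=30$ for all $v$.
Scores $0$ on the vertices of even parity and $-1$ on those of odd parity give losses $2$ and $4$ respectively.
They are optimal because $7\cdot2+4\cdot4=30$.
The coordinate means are $6/11,5/11,5/11$, so the only Bayes output is the odd vertex $100$.
\end{proof}

\begin{corollary}[Sharp thresholds]
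Under the common-geodesic condition, a smallest counterexample has four outputs, and a smallest counterexample of full support has five.
\end{corollary}

\begin{proof}
The three-leaf star and $K_{2,3}$ meet the lower bounds of Corollary~\ref{cor:small}.
\end{proof}

\section{Two further consequences}
\label{sec:further}

\begin{theorem}[Classification of finite metrics]
\label{thm:all}
A finite metric is consistent if and only if it is a weighted path or a rectangle.
\end{theorem}

\begin{proof}
Sufficiency is Corollary~\ref{cor:main} and Proposition~\ref{prop:rectangle}.
By Lemma~\ref{lem:degenerate}, any other metric has a nondegenerate triple $y_1,y_2,y_3$, and we can write $L(y_i,y_j)=r_i+r_j$ for $i\ne j$ with all $r_i>0$.
As in \citep[Theorem~3.1]{feiluo}, put $v_{y_i}=-r_i$ and make the remaining scores so low that $S_M(v,y_i)=2r_i$ and $\argmax v\subseteq\{y_1,y_2,y_3\}$.
Say $y_1\in\argmax v$, and let $q$ be uniform on $\{y_2,y_3\}$.
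Then $R_q(v)=L(y_2,y_3)$, so $v$ is optimal by \eqref{eq:pair}.
But $\ell_q(y_1)=\ell_q(y_2)+r_1$, so $y_1$ is not Bayes.
\end{proof}

Since Lemma~\ref{lem:center} does not assume optimality, it also controls approximate minimizers.

\begin{theorem}[Regret bound for paths]
On a weighted path, for all $q$, all $v$, and all $t\in\argmax v$,
\[
  \ell_q(t)-H_L(q)\le2\bigl(R_q(v)-H_M(q)\bigr).
\]
The constant $2$ cannot be lowered.
\end{theorem}

\begin{proof}
Place the path in $\R$, where $\ell_q(s)=\sum_yq_y|y-s|\ge H_L(q)$ for every real $s$.
Normalize $v$ and let $c$ be a center.
By \eqref{eq:center}, $-v_y\ge|y-c|$ and $-v_y\ge-v_t\ge|t-c|$, and so
\[
  S_M(v,y)\ge|y-c|+\max\{|y-c|,|t-c|\}
  =|y-c|+\tfrac12|y-(2c-t)|+\tfrac12|y-t|.
\]
Averaging gives $R_q(v)\ge\frac32H_L(q)+\frac12\ell_q(t)$.
This is the claim, since $H_M\le2H_L$.
For sharpness take $\Y=\{0,1,2\}$, $q=(0,\frac12,\frac12)$, $v=0$, and $t=0$.
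Then $\ell_q(t)=R_q(v)=\frac32$ and $H_L(q)=\frac12$, while $H_M(q)=1$ by \eqref{eq:chain}.
\end{proof}

\section{Discussion}

On a tree, every optimal score vector determines a median, namely its center; the derivation of \eqref{eq:chain} uses no assumption on $q$.
The argmax can move away from this median, but only through a region that carries no mass.
If the region does not branch, the move costs nothing.
From a branch vertex, it can lead away from most of the mass.
This accounts both for the special role of paths and for the fact that trees fail only on the boundary of the simplex.

Theorem~\ref{thm:all} settles consistency over the whole simplex.
We do not know which finite metrics have the argmax property at all full-support distributions.
That class contains the trees and the rectangles, and excludes $K_{2,3}$ and the three-dimensional cube.

\end{document}
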